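# Sharp Control of the False Discovery Rate in Fixed Sequence Multiple Testing with Several Acceptances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypotheses are often tested in an order fixed in advance. For the procedure that stops at the first acceptance, Lynch, Guo, Sarkar and Finner found the largest critical constants that control the false discovery rate (FDR) under arbitrary dependence. For the procedure that stops at the $k$th acceptance, they gave constants about $k$ times smaller and left their optimality open. We derive an explicit FDR bound for every $k$, every non-decreasing sequence of constants and every set of true nulls. The bound is attained whenever the constants are below $1/k$. It yields a necessary and sufficient condition for FDR control at all levels, which is unchanged under positive regression dependence. We settle the optimality question and give new constants that, away from the start of the sequence, are of order $\alpha$ rather than $\alpha/k$. Finally, we improve the existing procedure uniformly by letting the critical values depend on the number of early rejections. The gain approaches a factor of $k$ and is asymptotically the largest possible.

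AMS subject classification: Primary 62J15.

KEY WORDS: Arbitrary dependence, false discovery rate, fixed sequence, least favorable configuration, linear programming, PRDS property.

## 1 Introduction

In clinical trials, process monitoring and follow-up studies, the order in which hypotheses are examined is often known before the $p$-values are. The simplest use of this order is to test until a hypothesis is accepted (Maurer et al., 1995). Since one misplaced hypothesis then ends the analysis, it is safer to continue until the $k$th acceptance. For the familywise error rate (FWER), this is done by testing at level $\alpha/k$ instead of $\alpha$ (Hommel and Kropf, 2005).

Several methods control the FDR of Benjamini and Hochberg (1995) for ordered hypotheses. Farcomeni and Finos (2013), Barber and Candès (2015) and G'Sell et al. (2016) used other stopping rules, and Lynch and Guo (2016) treated hierarchies. Under arbitrary dependence there are also procedures that do not stop. These include the online rules of Javanmard and Montanari (2015), their improvements by Xu et al. (2026), and the corrected fallback procedure of Grandhi et al. (2026).

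The work closest to ours is Lynch, Guo, Sarkar and Finner (2017), hereafter LGSF. Their Theorem 3.1 concerns $k=1$. It states that the constants $\min\{m\alpha/(m-i+1),1\}$ control the FDR for $m$ hypotheses under arbitrary dependence, and that none can be increased, even under positive dependence. For general $k$, their Theorem 4.1 proves FDR control for

$$
\alpha_i^*=\frac{\alpha}{k}\quad(i\le k),\qquad \alpha_i^*=\frac{(m-k+1)\alpha}{(m-i+1)k}\quad(i>k).\tag{1}
$$

They leave the optimality of (1) open. To our knowledge, (1) has remained the best result for this stopping rule under arbitrary dependence.

Our aim is to extend the sharp theory from $k=1$ to all $k$, and to find out when the factor $1/k$ can be avoided. We first compute the largest FDR of a general non-decreasing sequence of constants. We then show that the constants in (1) below $1-(k-1)\alpha/k$ cannot be increased, while all the others can be raised to one. For $k\ge2$, however, there is no single best sequence. For example, halving the first $k$ constants allows the later ones, except near the two ends, to be multiplied by about $(k+1)/2$.

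If the critical values may depend on earlier decisions, nothing has to be given up. We construct a procedure that always rejects everything rejected under (1). When $L$ of the first $k$ hypotheses are rejected, its later critical values are asymptotically $L\alpha_i^*$, and we prove a matching upper bound. For $L$ close to $k$, these are the optimal constants for $k=1$, although $k$ acceptances are allowed.

Several of our tools come from earlier work. Guo and Rao (2008) treated the largest FDR of stepwise procedures as an optimization problem. Bounding the false discovery proportion by a statistic with small null expectation underlies Blanchard and Roquain (2008), Wang and Ramdas (2022) and the e-closure principle of Xu et al. (2025). Stopping rules based on acceptances have been used for the generalized FWER by Finos and Farcomeni (2011) and Guo and He (2026). The counting behind the latter's threshold is also the starting point of our Lemma 3.3. Our positively dependent examples use the shock model of Marshall and Olkin (1967); see Heesen and Janssen (2015) for a related use.

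Section 2 fixes the notation. Section 3 treats pre-specified constants, and Section 4 gives the uniform improvement. Section 5 compares the critical values numerically, and Section 6 concludes. Proofs of the auxiliary results of Section 3 are in the Appendix.

## 2 Preliminaries

Let $H_1,\dots,H_m$ be ordered hypotheses with $p$-values $P_1,\dots,P_m$, and let $I_0=\{u_1<\dots<u_{m_0}\}$ index the true nulls. Throughout, $0<\alpha<1$, $1\le k\le m$, and

$$
\Pr(P_i\le p)\le p\qquad\text{for } i\in I_0,\ p\in(0,1).\tag{2}
$$

*Arbitrary dependence* means that nothing else is assumed. For a rejection set $D$, put $Q(D)=|D\cap I_0|/\max(|D|,1)$, so that $\mathrm{FDR}=E\,Q(D)$. Control is always meant in the strong sense, that is, for every $I_0$.

**Definition 1** (Fixed sequence procedure stopping on the $k$th acceptance). Given positive constants $\alpha_1,\dots,\alpha_m$, examine the hypotheses in order. Reject $H_i$ if $P_i\le\alpha_i$, and accept it otherwise. Stop once $k$ hypotheses have been accepted.

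**Definition 2** (PRDS; Benjamini and Yekutieli, 2001). The $p$-values are PRDS if $\Pr\{(P_1,\dots,P_m)\in U\mid P_i=p\}$ is non-decreasing in $p$ for every increasing set $U$ and every $i\in I_0$.

Write

$$
n=m-k+1,\qquad \rho_i=\max(i-k+1,1),\qquad \phi_i=\frac{n-\rho_i+1}{n}.
$$

Then $\alpha_i^*=\alpha/(k\phi_i)$. A nonempty rejection set of the procedure in Definition 1 belongs to

$$
\mathcal D=\{D\subset\{1,\dots,m\}: D\ne\emptyset,\ \max D-|D|\le k-1\}.
$$

The case $v=0$ of part (b) below is the key step in the proofs of LGSF under arbitrary dependence.

**Lemma 2.1.** *Let $D\in\mathcal D$ and $i\le\max D$. Then*

*(a) $|D|\ge\rho_i$;*

*(b) $Q(D)\le\phi_i+v/n$, where $v$ is the number of elements of $D\cap I_0$ below $i$.*

*Proof.* Part (a) follows from the definition of $\mathcal D$, and (b) is trivial for $i\le k$. For $i>k$, let $D$ have $r$ elements below $i$ and $r'$ others. Then $r\ge\max(v,i-k)$ and $1\le r'\le m-i+1$. Hence

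$$
Q(D)\le\frac{v+r'}{r+r'}\le\frac{v+m-i+1}{r+m-i+1}\le\frac{v+m-i+1}{n}.\qquad\blacksquare
$$

## 3 Fixed Sequence Procedures with Pre-specified Constants

All procedures in this section are those of Definition 1.

### 3.1 The largest FDR under arbitrary dependence

Let $\alpha_1\le\dots\le\alpha_m$, and put $a_j=\alpha_{u_j}$ and $s_j=\rho_{u_j}$. If $m_0<k$, define $B(I_0)=\sum_j a_j/s_j$. If $m_0\ge k$, define

$$
\psi=\max_{k\le j\le m_0}\frac{j-k+1}{s_j},\qquad
w_j(\theta)=\begin{cases}\max(\theta,1/s_j),& j<k,\\ \min\{\theta,(\psi-(j-k)\theta)_+\},& j\ge k,\end{cases}
$$

and

$$
B(I_0)=\min_{1/s_k\le\theta\le\psi}\ \sum_{j=1}^{m_0}a_jw_j(\theta).\tag{3}
$$

Finally, let $A=\sum_{j\le\min(k,m_0)}a_j$.

**Theorem 3.1.** *For any non-decreasing constants and any $I_0$, the following hold.*

*(i) $\mathrm{FDR}\le B(I_0)$ under arbitrary dependence.*

*(ii) If $\alpha_m<1$ and $A\le1$, then $\mathrm{FDR}=B(I_0)$ for some distribution satisfying (2).*

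*(iii) If $\alpha_m<1$, then $\mathrm{FDR}\ge e^{-A}B(I_0)$ for some PRDS distribution satisfying (2).*

The proof rests on the following lemma, which is proved in the Appendix.

**Lemma 3.1.** *$B(I_0)$ is the minimum of $\sum_ja_jw_j$ over all non-negative $w_1,\dots,w_{m_0}$ such that*

$$
Q(D)\le\sum_{j:\,u_j\in D}w_j\qquad\text{for all }D\in\mathcal D.\tag{4}
$$

*Proof of Theorem 3.1.* (i) With minimizing weights, the false discovery proportion is at most $\sum_jw_j1\{P_{u_j}\le a_j\}$. Take expectations and use (2).

(ii) By Lemma 3.1 and linear programming duality, there are $x_D\ge0$, $D\in\mathcal D$, with

$$
\sum_Dx_DQ(D)=B(I_0),\qquad \sum_{D\ni i}x_D\le\alpha_i\quad(i\in I_0).\tag{5}
$$

We may take $x_D=0$ when $D\cap I_0=\emptyset$. Every other $D\in\mathcal D$ contains some $u_j$ with $j\le k$. Therefore $M=\sum_Dx_D\le A$.

Since $A\le1$, we can select $D$ with probability $x_D$, and the empty set with probability $1-M$. Put $P_i=\alpha_i$ if $i$ is in the selected set, and $P_i=1$ otherwise. The procedure rejects exactly the selected set. By (5), condition (2) holds and $\mathrm{FDR}=B(I_0)$.

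(iii) For the sets with $x_D>0$ in (5), let $Z_D$ be independent exponential variables with rates $x_D$. Put

$$
T_i=\min_{D\ni i}Z_D,\qquad P_i=\min(1,\alpha_iT_i),
$$

where an empty minimum is $\infty$. For $i\in I_0$, the rate of $T_i$ is at most $\alpha_i$, which gives (2).

To check PRDS, fix $i\in I_0$ with $P_i$ not constant. By lack of memory, $T_i$ is independent of the vector formed by $(Z_D-T_i)_{D\ni i}$ and $(Z_D)_{D\not\ni i}$. With this vector fixed, every $P_l$ is non-decreasing in $T_i$. So the conditional probability of an increasing set given $T_i$ is non-decreasing. The same holds given $P_i$, which is a non-decreasing function of $T_i$.

If $Z_D\le1$ and all other $Z_{D'}$ exceed one, the rejection set is $D$. This event has probability $(e^{x_D}-1)e^{-M}\ge x_De^{-A}$. Multiplying by $Q(D)$ and summing proves (iii). ∎

**Corollary 3.1.** *Let $0<\gamma_1\le\dots\le\gamma_m$. The following are equivalent.*

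*(a) For every $\alpha$, the constants $\alpha\gamma_i$ control the FDR at level $\alpha$ under arbitrary dependence.*

*(b) For every $\alpha$, they do so under PRDS.*

*(c) $\max_{I_0}B(I_0)\le1$, where $B$ is computed from the $\gamma_i$.*

*Proof.* The bound $B$ is homogeneous of degree one in the constants. Hence (c) implies (a), which implies (b). Letting $\alpha\to0$ in Theorem 3.1(iii) shows that (b) implies (c). ∎

For $k=1$, the minimum in (3) is at $\theta=\psi$. This gives $B(I_0)=\alpha_{u_1}\max_j(j/u_j)$, and so $\max_{I_0}B(I_0)=\max_i\alpha_i(m-i+1)/m$. This is the criterion behind the constants of LGSF. For $k\ge2$, the next result shows that at most $km^2$ sets need to be checked.

**Proposition 3.1.** *For $k\ge2$, the maximum of $B$ is attained at a set $S\cup\{v\}\cup\{y,\dots,m\}$ with $v<y$. Here, for some $r\le k-2$, the set $S$ consists of the $r$ indices $i<v$ with the largest ratios $\alpha_i/\rho_i$, with ties broken arbitrarily.*

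### 3.2 An unimprovable procedure

We now answer the optimality question at each fixed level. Put $q=1-(k-1)\alpha/k$.

**Theorem 3.2.** *Let $\bar\alpha_i=\alpha_i^*$ if $\alpha_i^*<q$, and $\bar\alpha_i=1$ otherwise.*

*(i) The constants $\bar\alpha_i$ control the FDR at level $\alpha$ under arbitrary dependence.*

*(ii) Control is lost if one or more of the constants $\bar\alpha_i<1$ are increased.*

Part (ii) uses the following construction.

**Lemma 3.2.** *Let $k\le i\le m$ and $I_0=S\cup\{i,\dots,m\}$, where $S\subset\{1,\dots,i-1\}$ has $k-1$ elements. Suppose that $\alpha_l<1$ for $l\notin I_0$. Let $0<x\le\min_{l\ge i}\alpha_l$ and $0<x_l\le\alpha_l$ for $l\in S$, with $x+\sum_{l\in S}x_l\le1$. Then some distribution with uniform null $p$-values has*

$$
\mathrm{FDR}\ge\phi_ix+\sum_{l\in S}x_l/\rho_l.
$$

*Proof of Theorem 3.2.* (i) Let $i^*$ be the first index with $\alpha^*_{i^*}\ge q$, and put $\phi=\phi_{i^*}$. If there is none, put $i^*=m+1$ and $\phi=0$. In both cases $\phi q\le\alpha/k$.

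If $u_j$ is the first rejected true null, then $j\le k$, and $Q\le\phi_{u_j}$ by Lemma 2.1(b). So if at least $k$ true nulls precede $i^*$, then $\mathrm{FDR}\le\sum_{j\le k}\phi_{u_j}\alpha^*_{u_j}=\alpha$. Otherwise we use

$$
Q\le\phi+\sum_{j:\,u_j<i^*}(\phi_{u_j}-\phi)\,1\{P_{u_j}\le\alpha^*_{u_j}\}.
$$

The sum has at most $k-1$ terms. Each has expectation at most $\alpha/k-\phi\alpha^*_{u_j}\le(1-\phi)\alpha/k$. Thus $\mathrm{FDR}\le\phi q+(k-1)\alpha/k\le\alpha$.

(ii) Call the new constants $\alpha_l$, and let $i$ be the first increased index. If $i\ge k$, then $x=\min(q,\alpha_i,\dots,\alpha_m)$ exceeds $\alpha_i^*$. Lemma 3.2 with $S=\{1,\dots,k-1\}$ and $x_l=\alpha/k$ gives $\mathrm{FDR}>\alpha$.

If $i<k$, let all nulls be true and uniform. Make the event $\{P_i\le\min(\alpha_i,q)\}$ and the events $\{P_l\le\alpha/k\}$, for $l\le k$ and $l\neq i$, disjoint. Each forces a rejection, and their total probability exceeds $\alpha$. ∎

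**Remark 3.1.** For $k=1$, the distribution constructed in Lemma 3.2 is PRDS, and Theorem 3.2 becomes Theorem 3.1 of LGSF. For any $k$, we have $\bar\alpha_i=\alpha^*_i$ for all $i$ when $\alpha$ is small. By Corollary 3.1, therefore, no non-decreasing sequence $\alpha\gamma_i$ larger than (1) is valid at all levels, even under PRDS.

### 3.3 Procedures with larger critical constants

In the configuration used for Theorem 3.2(ii), the first $k-1$ hypotheses consume all but $\alpha/k$ of the error level. Lowering their constants should therefore release a large amount for the later tests. For $0<c\le\beta$, define

$$
\tau_i(c,\beta)=\min\left\{c\rho_i,\ \frac{n}{(n-\rho_i)/\beta+1/c}\right\}.\tag{6}
$$

The second term is the harmonic mean of $\beta$ and $c\rho_i$ with weights $1-\rho_i/n$ and $\rho_i/n$. Hence $\tau_i$ equals $c\rho_i$ when $c\rho_i\le\beta$, and equals this mean otherwise. It follows that $\tau_i(c_i,\beta)$ is non-decreasing in $i$ whenever $c_i\rho_i$ is. Also, $\tau_i$ is non-decreasing in $c$ and in $\beta$, and $\tau_i(c,c)=c/\phi_i$.

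**Theorem 3.3.** *Let $0<c_i\le\beta$ for all $i$, and suppose that $\beta$ plus the sum of the $k-1$ largest $c_i$ is at most $\alpha$. Then the constants $\alpha_i=\tau_i(c_i,\beta)$ control the FDR at level $\alpha$ under arbitrary dependence.*

We state the required lemma in a form that also serves Section 4.

**Lemma 3.3.** *Let $I\subset I_0$, $\ell\ge1$, and $0<c_i\le\beta$ for $i\in I$. Suppose that $\beta+\sum_{i\in S}c_i\le b$ for all $S\subset I\setminus\{m\}$ with $|S|\le\ell-1$. Then there are weights $w_i\ge0$, $i\in I$, with $\sum_{i\in I}w_i\tau_i(c_i,\beta)\le b$ and the following property. If $D\in\mathcal D$, $D\cap I_0\subset I$, and $D$ omits at most $\ell-1$ elements of $I$ below $\max D$, then*

$$
Q(D)\le\sum_{i\in D\cap I}w_i.
$$

*Proof of Theorem 3.3.* Apply Lemma 3.3 with $I=I_0$, $\ell=k$ and $b=\alpha$. Every $D\in\mathcal D$ qualifies, so $Q\le\sum_{i\in I_0}w_i1\{P_i\le\alpha_i\}$. The right side has expectation at most $\alpha$. ∎

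**Remark 3.2.** For $0\le\varepsilon<1$, take $c_i=c=(1-\varepsilon)\alpha/k$ and $\beta=\alpha-(k-1)c$, and put $\kappa=\beta/c$. Then $\alpha_i\ge(1-\varepsilon)\alpha_i^*$ for every $i$, and

$$
\frac{\alpha_i}{\alpha_i^*}=\{1+(k-1)\varepsilon\}\,\frac{m-i+1}{m-i+\kappa}\qquad\text{for } i\ge k+\kappa-1.\tag{7}
$$

The choice $\varepsilon=0$ gives (1).

The factor in braces is best possible. Indeed, valid non-decreasing constants with $\alpha_1=c$ must satisfy $\alpha_i\le\beta/\phi_i$ for all $i\ge k$ with $\beta/\phi_i<1-\alpha$. To see this, apply Lemma 3.2 at the first violation, with $S=\{1,\dots,k-1\}$, $x_l=c$ and $x=\min(\alpha_i,1-\alpha)$.

For streaming data, the constants must not depend on $m$. In this case the bound has a simple form, and a whole family of sequences is exactly unimprovable.

**Theorem 3.4.** *Consider infinite sequences $0<\alpha_1\le\alpha_2\le\cdots$ with limit $\alpha_\infty<1$.*

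*(i) For every $m\ge k$, under arbitrary dependence,*

$$
\mathrm{FDR}\le\Gamma:=\alpha_\infty+\sup_{|S|=k-1}\sum_{i\in S}\frac{\alpha_i}{\rho_i}.
$$

*If $k\alpha_\infty\le1$, then $\Gamma$ is the supremum of the FDR over all $m$, $I_0$ and distributions.*

*(ii) Let $k\ge2$, $\alpha\le1/2$ and $0<c\le\alpha/k$. The sequence $\alpha_i=\min\{c\rho_i,\ \alpha-(k-1)c\}$ controls the FDR at level $\alpha$ for every $m$. No other sequence of the above kind that is termwise at least as large does so.*

*Proof.* (i) With $c_i=\alpha_i/\rho_i$ and $\beta=\alpha_\infty$, we have $\tau_i(c_i,\beta)=\alpha_i$. The proof of Theorem 3.3, with $b=\Gamma$, gives the bound. For the converse, apply Lemma 3.2 to any $S$ and any $i$ beyond $S$, with $x_l=\alpha_l$ and $x=\alpha_i$. Let $m\to\infty$ and then $i\to\infty$.

(ii) Put $\beta=\alpha-(k-1)c$. Control follows from (i). Let $(\alpha_i')$ be a larger sequence. We apply Lemma 3.2 to it with $i$ large, and let $m\to\infty$.

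If $\alpha'_\infty>\beta$, take $S=\{1,\dots,k-1\}$, $x_l=c$, and $x$ slightly above $\beta$. Otherwise $c\rho_j<\alpha'_j\le\beta$ for some $j$. Then let $S$ consist of $j$ and $k-2$ other indices $l\le k$, and take $x_j=\alpha_j'$, $x_l=c$ and $x=\beta$. The total probability is at most $2\alpha\le1$. In both cases the limit of the lower bound exceeds $\alpha$. ∎

## 4 A Fixed Sequence Procedure that Uses Early Rejections

Theorem 3.2 rules out any substantial uniform improvement of (1) by pre-specified constants. We now let the critical values depend on the number $L$ of rejections among $H_1,\dots,H_k$, all of which are always tested.

Let $g:\{1,2,\dots\}\to(0,1]$ be non-increasing, with $xg(x)$ non-decreasing, $g(2)=3/4$, and $g(x)\ge3/(x+2)$ for all $x$. Two examples are

$$
g(x)=\frac{3}{3+\log_2x}\qquad\text{and}\qquad g(x)=\max\left\{\frac1{10},\frac3{x+2}\right\}.\tag{8}
$$

For $i>k$ and $\ell\ge1$, put

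$$
d_i=\min(i-k+1,\ m-i+1),\qquad \beta_\ell=\ell-\sum_{j=1}^{\ell-1}g(\lceil j/2\rceil+1),
$$

and define

$$
t_i(\ell)=\begin{cases}\alpha_i^*,&\ell\le2,\\[2pt] \dfrac{\alpha}{k}\,\tau_i\big(g(d_i),\beta_\ell\big),&\ell\ge3.\end{cases}
$$

**Theorem 4.1.** *Test $H_1,\dots,H_k$ at level $\alpha/k$ and each later $H_i$ at level $t_i(L)$, stopping on the $k$th acceptance.*

*(i) This procedure controls the FDR at level $\alpha$ under arbitrary dependence.*

*(ii) The values $t_i(\ell)$ are non-decreasing in $i$ and in $\ell$, and $t_i(\ell)\ge\alpha_i^*$. Hence the procedure rejects every hypothesis rejected under (1).*

*(iii) For $\ell\ge3$,*

$$
\frac{t_i(\ell)}{\alpha_i^*}\ge\left\{\frac1{\beta_\ell}+\frac{2}{d_i\,g(d_i)}\right\}^{-1}.
$$

*Proof.* We begin with (ii) and (iii). Let $\ell\ge3$, and write $N=m-i+1$, $\rho=\rho_i$ and $d=d_i=\min(\rho,N)$. Then $n=\rho+N-1$, and (6) gives

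$$
\frac{\alpha_i^*}{t_i(\ell)}=\max\left\{\frac{n}{\rho Ng(d)},\ \frac{N-1}{N\beta_\ell}+\frac1{Ng(d)}\right\}.\tag{9}
$$

Since $(d-1)(d-2)\ge0$ for integers $d$,

$$
\frac{n}{\rho N}=1-\Big(1-\frac1\rho\Big)\Big(1-\frac1N\Big)\le\frac{2d-1}{d^2}\le\frac3{d+2}\le g(d).\tag{10}
$$

So the first term in (9) is at most one. The sequence $\beta_\ell$ is increasing with $\beta_3=3/2$, and $g(d)\ge3/(N+2)$. So the second term is at most $\{2(N-1)+(N+2)\}/(3N)=1$. Thus $t_i(\ell)\ge\alpha_i^*$, and monotonicity in $\ell$ follows from that of $\beta_\ell$.

Monotonicity in $i$ holds because $g(d_i)\rho_i=\max\{\rho g(\rho),\rho g(N)\}$ is non-decreasing in $i$. With larger critical values, the number of acceptances up to any position cannot be larger, so testing continues at least as long. This proves (ii). Part (iii) follows from (9) and the bound $n/(\rho N)\le2/d$ contained in (10).

For (i), let $\ell$ be the number of false nulls among $H_1,\dots,H_k$. If $\ell=0$, any rejection requires the rejection of one of these $k$ true nulls, so $\mathrm{FDR}\le\alpha$.

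If $\ell\ge1$, apply Lemma 3.3 with $I=\{i\in I_0:i>k\}$ and $b=\ell$. Take $(c_i,\beta)=(1,1)$ for $\ell\le2$, and $(c_i,\beta)=(g(d_i),\beta_\ell)$ for $\ell\ge3$. The hypothesis of the lemma is clear in the first case. In the second, note that for $k<i<m$ the numbers $d_i$ are at least two and take each value at most twice. Hence any $\ell-1$ of the corresponding $g(d_i)$ sum to at most $\ell-\beta_\ell$. In both cases we obtain weights with

$$
\sum_{i\in I}w_it_i(\ell)\le\ell\alpha/k.
$$

Suppose that the rejection set $D$ is nonempty and contains none of the $k-\ell$ true nulls among the first $k$ hypotheses. Then $L\le\ell$, so by (ii) every $i\in D$ with $i>k$ has $P_i\le t_i(\ell)$. These $k-\ell$ true nulls also use up $k-\ell$ acceptances, so $D$ omits at most $\ell-1$ elements of $I$ below $\max D$. Lemma 3.3 therefore applies to $D$. It follows that, for every outcome,

$$
Q\le\sum_{i\in I_0,\ i\le k}1\{P_i\le\alpha/k\}+\sum_{i\in I}w_i\,1\{P_i\le t_i(\ell)\}.
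$$

Since $\ell$ is not random, the expectation is at most $(k-\ell)\alpha/k+\ell\alpha/k=\alpha$. ∎

The next theorem limits what any uniform improvement of (1) can achieve, whether or not it is sequential.

**Theorem 4.2.** *Let $\alpha<1/2$. Consider a non-randomized procedure that controls the FDR at level $\alpha$ under arbitrary dependence and rejects $H_j$ whenever $j\le k$ and $P_j\le\alpha/k$. Let $i>k$, and let $p$ be a vector in which $k-\ell$ of $p_1,\dots,p_k$ equal one and $p_i=\dots=p_m=x\le1-\alpha$. If the procedure rejects $H_i,\dots,H_m$ at $p$, then*

$$
x\le\frac{\ell}{k}\cdot\frac{m\alpha}{m-i+1}.\tag{11}
$$

*Proof.* For $j\le k$, let $p^{(j)}$ have $j$th entry $\alpha/k$ and all other entries one. At $p^{(j)}$ the procedure rejects only $H_j$. Otherwise its FDR would be at least $1/2$ when $H_j$ is the only false null and the $p$-values are constantly $p^{(j)}$.

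Let $S$ index the $k-\ell$ entries in the statement, and take $I_0=S\cup\{i,\dots,m\}$. Give probability $\alpha/k$ to each $p^{(j)}$ with $j\in S$, probability $x$ to $p$, and the remaining probability to $(1,\dots,1)$. Then (2) holds, and

$$
\alpha\ge\mathrm{FDR}\ge\frac{(k-\ell)\alpha}{k}+\frac{x(m-i+1)}{m}.\qquad\blacksquare
$$

**Remark 4.1.** Take the first function in (8). Both terms in (9) are then below one for $d\ge3$. So $t_i(L)>\alpha_i^*$ whenever $L\ge3$ and $k+2\le i\le m-2$.

Moreover, $g(x)\to0$ implies $\beta_\ell/\ell\to1$. If $\ell\to\infty$, $d_i/(\ell\log\ell)\to\infty$ and $k/m\to0$, Theorem 4.1(iii) gives

$$
t_i(\ell)\ge\{1-o(1)\}\,\frac{\ell}{k}\cdot\frac{m\alpha}{m-i+1}.
$$

Once the procedure reaches $H_i$ with $L=\ell$, it rejects $H_i,\dots,H_m$ if their $p$-values are at most $t_i(\ell)$. It therefore attains (11) asymptotically.

## 5 Numerical Comparison

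Table 1 evaluates the critical values for $m=1000$, $k=20$ and $\alpha=0.05$. For Theorem 3.3 we use Remark 3.2 with $\varepsilon=1/2$. For Theorem 4.1 we use the second function in (8) and $L=20$, which gives $\beta_{20}\approx12.15$.

*Table 1. Critical values, multiplied by 1000.*

| $i$ | 20 | 30 | 100 | 300 | 500 | 900 |
|---|---|---|---|---|---|---|
| LGSF, equation (1) | 2.50 | 2.53 | 2.72 | 3.50 | 4.90 | 24.28 |
| Theorem 3.3 | 1.25 | 13.75 | 27.96 | 35.72 | 49.43 | 212.82 |
| Theorem 4.1 | 2.50 | 6.35 | 20.25 | 36.27 | 47.94 | 134.53 |

In the middle of the sequence, both new procedures test at about ten times the level in (1). The first pays for this at the start. The second loses nothing, but its gain depends on early rejections.

## 6 Concluding Remarks

We have extended the sharp theory of fixed sequence FDR control from one acceptance to any number. The division of the level by $k$ is needed at the start of the sequence, but it can largely be avoided further on.

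The results have some limits. Exactness in Theorem 3.1 is proved when $A\le1$ and $\alpha_m<1$. The procedure of Theorem 4.1 differs from (1) only for $k\ge3$, and its optimality is asymptotic. The gains are largest when the ordering is good enough for testing to run well beyond position $k$. We claim no dominance over procedures that never stop, such as those of Xu et al. (2026) and Grandhi et al. (2026).

## Appendix

### A.1 Proof of Lemma 3.1

Let $w$ satisfy (4). For $j\le\min(k,m_0)$, there are $u_j-j\ge s_j-1$ false nulls before $u_j$. The set formed by $u_j$ and $s_j-1$ of them belongs to $\mathcal D$. Hence

$$
w_j\ge1/s_j\qquad\text{for } j\le\min(k,m_0).\tag{12}
$$

The weights $1/s_j$ satisfy (4) by Lemma 2.1(a). This settles the case $m_0<k$, and from now on $m_0\ge k$.

*The weights $w(\theta)$ satisfy (4).* Let $1/s_k\le\theta\le\psi$. The weights are non-increasing in $j$, and for $j\ge k$,

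$$
\sum_{l=k}^jw_l(\theta)=\min\{(j-k+1)\theta,\psi\}\ge\frac{j-k+1}{s_j}.\tag{13}
$$

Let $D\in\mathcal D$ contain $v\ge1$ true nulls, the last being $u_j$. Then $j-v+1\le k$, and the total weight of these nulls is at least $\sum_{l=j-v+1}^jw_l(\theta)$. Each term with $l<k$ is at least $1/s_j$, and (13) handles the remaining terms. The total is thus at least $v/s_j$, which is at least $Q(D)$ by Lemma 2.1(a).

*No other weights do better.* Let $w$ satisfy (4), and let $w^*$ be its non-increasing rearrangement. Since $a_j$ is non-decreasing, $\sum_j a_jw_j\ge\sum_j a_jw_j^*$. For $j\le k$, (12) shows that $w_1,\dots,w_j$ are all at least $1/s_j$. Hence $w_j^*\ge1/s_j$.

For $j\ge k$, remove from $\{1,\dots,u_j\}$ the $k-1$ true nulls of largest weight. The resulting set lies in $\mathcal D$ and has $Q=(j-k+1)/s_j$. Its weight is at most $\sum_{l=k}^jw_l^*$. Maximizing over $j$ gives $\sum_{l\ge k}w_l^*\ge\psi$.

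Put $\theta=\min(w_k^*,\psi)$, which lies in $[1/s_k,\psi]$. Then $w_j^*\ge w_j(\theta)$ for $j<k$. For $j\ge k$,

$$
\sum_{l\ge j}w_l^*\ge(\psi-(j-k)\theta)_+=\sum_{l\ge j}w_l(\theta).
$$

The inequality uses $w^*_l\le\theta$ for $l\ge k$ if $\theta=w_k^*$, and is immediate if $\theta=\psi$. The equality uses $(m_0-k+1)\theta\ge\psi$. Finally, summation by parts gives

$$
\sum_{j\ge k}a_jw^*_j=a_k\sum_{l\ge k}w^*_l+\sum_{j>k}(a_j-a_{j-1})\sum_{l\ge j}w^*_l\ \ge\ \sum_{j\ge k}a_jw_j(\theta).
$$

Hence $\sum_ja_jw_j\ge\sum_ja_jw_j(\theta)\ge B(I_0)$. ∎

### A.2 Proof of Proposition 3.1

For $m_0\le k$ we have $B(I_0)=\sum_ja_j/s_j$, so we may assume $m_0\ge k$. For $\theta\ge1/s_k$, put

$$
C(\theta)=\sum_{j\ge k}a_jw_j(\theta),\qquad h(\theta)=\sum_{j<k}a_j\max(\theta,1/s_j)+C(\theta).
$$

Here $C(\theta)$ is the minimum of $\sum_{j\ge k}a_jw_j$ subject to $0\le w_j\le\theta$ and $\sum_{j\ge k}w_j=\psi$. It is therefore convex and non-increasing, and it is constant for $\theta\ge\psi$. So $h$ is convex, non-increasing up to $1/s_{k-1}$, and non-decreasing from $\psi$ on. In particular,

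$$
B(I_0)=\min_{\theta\ge1/s_k}h(\theta)=\min_{\theta\ge1/s_{k-1}}h(\theta).
$$

Let $\psi$ be attained at $j^*$, so that $w_j(\theta)=0$ for $j>j^*$. Replace $u_k,\dots,u_{m_0}$ by all the indices from $u_{j^*}-j^*+k$ to $m$. Neither $\psi$ nor any $u_j$ with $j\le j^*$ decreases. Hence $h$ does not decrease on $[1/s_{k-1},\infty)$, and neither does $B$. We may thus assume that $I_0\supset\{u_k,\dots,m\}$, in which case $\psi=\phi_{u_k}$.

For $0\le r\le k-2$, define the convex function

$$
h_r(\theta)=\sum_{j\le r}\frac{a_j}{s_j}+a_{r+1}\max(\theta,1/s_{r+1})+\theta\sum_{j=r+2}^{k-1}a_j+C(\theta),\qquad\theta\ge1/s_k.
$$

We claim that $\min h_r=B(I_0)$ for some $r$. If $s_{k-1}=1$, take $r=k-2$. Then $h_r=h$ for $\theta\le1$, and both are non-decreasing afterwards.

If $s_{k-1}>1$, then $\psi<1$, and $h$ has a minimizer $\theta^*\in[1/s_{k-1},1)$. Let $r$ be the number of $j<k$ with $1/s_j>\theta^*$. Since the values $s_j>1$ are distinct, $h_r=h$ near $\theta^*$. By convexity, $\theta^*$ also minimizes $h_r$. This proves the claim.

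Now replace $u_1,\dots,u_r$ by the $r$ indices below $v=u_{r+1}$ with the largest ratios $\alpha_i/\rho_i$. Replace $u_{r+2},\dots,u_{k-1}$ by the indices immediately before $u_k$. This leaves $C$ and $s_k$ unchanged, and the new function $h$ is at least $h_r$. The new set has the stated form, and its value of $B$ is no smaller. ∎

### A.3 Proof of Lemma 3.2

Choose disjoint events $E$ and $E_l$, $l\in S$, with probabilities $x$ and $x_l$. For $l\in S$, let $P_l$ be uniform with $\{P_l\le x_l\}=E_l$. Let $P_i=\dots=P_m$ be uniform with $\{P_i\le x\}=E$.

On $E$, set all false null $p$-values to zero. On $E_l$, set to zero those of $\rho_l-1$ false nulls preceding $l$. There are enough of these, since at most $k-2$ true nulls precede $l$. In all other cases, a false null $p$-value equals one, so that hypothesis is not rejected.

On $E_l$, at most $l-\rho_l\le k-1$ acceptances precede $H_l$, so $H_l$ is rejected. Exactly $\rho_l-1$ false nulls are rejected, and hence $Q\ge1/\rho_l$.

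On $E$, only hypotheses in $S$ can be accepted, so $H_i,\dots,H_m$ are all rejected. There are $i-k$ false nulls, and hence $Q\ge(m-i+1)/n=\phi_i$. Adding the contributions of these events proves the lemma. ∎

### A.4 Proof of Lemma 3.3

For $i\in I$, put

$$
\lambda_i=\frac{c_i}{\tau_i(c_i,\beta)}=\max\left\{\frac1{\rho_i},\ \frac{1+(n-\rho_i)c_i/\beta}{n}\right\}.
$$

Let $z$ be the smallest element of $I$ with $\sum_{i\in I,\,i\le z}c_i>b$, or $z=m+1$ if there is none. Set $f_i=1$ for $i<z$ and $f_i=0$ for $i>z$. If $z\le m$, choose $f_z\in[0,1)$ so that $\sum_{i\in I}f_ic_i=b$. The weights $w_i=f_i\lambda_i$ then satisfy $\sum_{i\in I}w_i\tau_i(c_i,\beta)\le b$.

Let $D$ be as in the lemma, and put $G=\{i\in D\cap I:i<z\}$ and $v=|G|$. If $G=D\cap I$, then Lemma 2.1(a) gives $Q(D)\le\sum_{i\in G}1/\rho_i\le\sum_{i\in G}w_i$. If $G$ contains some $i\le k$, then $w_i\ge1\ge Q(D)$.

In the remaining case, $z\le\max D$ and all elements of $G$ exceed $k$. Put $y=f_z1\{z\in D\}$. The set $S=\{i\in I\setminus D:i\le z\}$ lies below $\max D$, so it excludes $m$ and has at most $\ell-1$ elements. Hence

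$$
\sum_{i\in G}c_i+yc_z\ge b-\sum_{i\in S}c_i\ge\beta.
$$

Since $yc_z<\beta$, the set $G$ is nonempty, and so $z>k$. Thus $n-\rho_z=m-z$, and $n-\rho_i\ge m-z+1$ for $i\in G$. Using the second term in $\lambda_i$, we get

$$
\begin{aligned}
n\sum_{i\in D\cap I}w_i&\ge v+y+\frac{(\beta-yc_z)(m-z+1)+yc_z(m-z)}{\beta}\\
&=v+m-z+1+y\Big(1-\frac{c_z}{\beta}\Big)\ \ge\ v+m-z+1.
\end{aligned}
$$

By Lemma 2.1(b) with $i=z$, the last expression is at least $nQ(D)$. ∎
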